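# The squared increments of a parabolic SPDE are mixing, although the increments are not

Claude

*Autonomous unpublished manuscript*

**Abstract.** At high frequency, the time increments of a linear parabolic SPDE approach a fractional Gaussian noise, which is not strongly mixing. Limit theorems for the realized volatility have therefore been proved without classical mixing conditions. We show that the *squared* increments at finitely many spatial points are nevertheless $\rho$-mixing and absolutely regular, uniformly in the sampling frequency. In the stationary model their $\alpha$-, $\beta$- and $\rho$-mixing coefficients at lag $u$ all equal $u^{-2+o(1)}$. Moreover, a function of the increments is mixing if and only if it cannot be inverted almost everywhere, and the sequences of squared increments at different points become independent in total variation. The proofs rest on a dimension-free inequality for non-invertible functions of Gaussian vectors with nearly singular covariance.

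*Keywords:* high-frequency data, stochastic partial differential equation, realized volatility, mixing coefficients, fractional Gaussian noise

*MSC:* 60G15, 60H15, 62M10

## 1. Introduction

### 1.1. Overview

Bibinger and Trabs (2020) estimate the volatility in the equation
$$dX_t(y)=\big(\vartheta_2\partial_y^2+\vartheta_1\partial_y+\vartheta_0\big)X_t(y)\,dt+\sigma_t\,dB_t(y),\qquad X_t(0)=X_t(1)=0,\tag{1}$$
from the squares of the increments $\Delta_iX(y)=X_{i/n}(y)-X_{(i-1)/n}(y)$. A natural tool for their analysis is the central limit theorem of Utev (1990) for $\rho$-mixing arrays. They point out that the spectral density of the increments has zeros, so that the Gaussian mixing criteria are not available. They verify weaker conditions from Peligrad and Utev (1997) instead.

The obstacle is real, since the mixing coefficients of the array of increments do not tend to zero. The estimator, however, never sees the signs of the increments. This suggests the following question.

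*Does the dependence between the past and the distant future survive when the signs are discarded?*

We show that it does not, and we determine the exponent with which it decays.

### 1.2. Literature

For stationary Gaussian sequences, strong mixing and $\rho$-mixing are equivalent (Kolmogorov and Rozanov, 1960). The characterization by Helson and Sarason (1967) excludes spectral zeros of fractional order. Accordingly, the theory for discretely observed SPDEs uses Malliavin calculus, martingale approximations, Gaussian quadratic forms or mixing-type covariance inequalities; see Cialenco and Huang (2020), Chong (2020), Hildebrandt and Trabs (2021) and Bibinger and Bossert (2023). General limit theorems for functions of Gaussian sequences, from Breuer and Major (1983) to Mansanarez, Poly and Zheng (2026), also proceed without mixing.

Less is known about the mixing properties of a function of a Gaussian sequence that is not itself mixing. Under long memory, Rosenblatt (1961) and Bai and Taqqu (2016) give negative results. Dittmann and Granger (2002) observe that nonlinear transformations destroy antipersistence, which is a statement about second moments.

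The closest positive result known to us is the comparison method of Piterbarg (1996) for events generated by level exceedances. It gives strong mixing under a condition of the form $\sum_h h|r(h)|<\infty$ on the autocovariances. This condition fails for (1), where $|r(h)|\asymp h^{-3/2}$. Moreover, a square is not determined by finitely many exceedances.

### 1.3. Methodology

The increments fail to mix because their low-frequency components have very small variance. A small, slowly varying shift is therefore easy to detect. After a non-invertible function has been applied, such a shift can be imitated by local changes that the observer cannot see. Theorem 4.1 makes this quantitative and gives the rate $u^{-1/2}$.

To reach the exponent $2$ for squares, we also show that their law hardly depends on the relative sign of two distant shifts. For this we reverse all signs beyond a randomly chosen time.

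Several ingredients are borrowed. Interpolation between covariance matrices is classical (Piterbarg, 1996), and the summation over forests comes from cluster expansions (Brydges, 1986). Averaging over the position of a sign change is the entropy–energy argument for spin chains (Simon and Sokal, 1981). Slow rotations are the device behind Mermin–Wagner theorems (Pfister, 1981). The phenomenon is similar in spirit to the "invisibility of the integers" in Garban (2023).

### 1.4. Applications

1. *Block statistics.* Utev's theorem applies to arbitrary functions of blocks of squared increments, such as local medians, maxima or rank statistics. The block lengths may grow, and no Hermite expansion has to be computed.
2. *Rounded data.* The normalized increments become mixing when they are rounded to any fixed grid, however fine.
3. *Information in squared increments.* For slowly growing numbers of spatial points, their joint law depends asymptotically only on $\sigma^2/\sqrt{\vartheta_2}$ and $\vartheta_1/\vartheta_2$, the two parameters estimated by Bibinger and Trabs (2020).

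### 1.5. Outline & Contribution

Section 2 describes the model. Section 3 contains the mixing theorems and the approximation in total variation. Section 4 states the two Gaussian inequalities behind them. The proofs are in Section 5.

## 2. Probabilistic structure and statistical model

Let $\vartheta_2>0$ and $\varkappa=\vartheta_1/\vartheta_2$, and let $B$ be a cylindrical Brownian motion in $L^2([0,1],e^{\varkappa y}dy)$. With $s_k(y)=\sqrt2\sin(\pi ky)$, the mild solution of (1) is
$$X_t(y)=e^{-\varkappa y/2}\sum_{k\ge1}x_k(t)s_k(y),\qquad dx_k(t)=-\lambda_kx_k(t)\,dt+\sigma_t\,dW^k_t .$$
Here $\lambda_k=\pi^2\vartheta_2k^2+\vartheta_1^2/(4\vartheta_2)-\vartheta_0$, and the $W^k$ are independent Brownian motions.

**Assumption 2.1** (Observations). The field is observed at the points $(i/n,y_j)$, $0\le i\le n$, $1\le j\le m$. For a fixed $\delta>0$ we have $y_j\in[\delta,1-\delta]$ and $y_{j+1}-y_j\ge\delta/m$.

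**Assumption 2.2.**

(i) $\lambda_1>0$.

(ii) The function $\sigma$ is deterministic, measurable, bounded and bounded away from zero.

(iii) The $x_k(0)$ are centered normal variables, independent of each other and of $B$, with $\sup_k\lambda_k\mathbb E[x_k(0)^2]<\infty$.

This includes $X_0=0$. We speak of the *stationary case* if $\sigma$ is constant and $\mathbb E[x_k(0)^2]=\sigma^2/(2\lambda_k)$. The normalized increments are
$$Z_{i,j}=(\pi\vartheta_2n)^{1/4}e^{\varkappa y_j/2}\,\Delta_iX(y_j).$$

For two $\sigma$-fields, $\alpha$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over one event from each. The coefficient $\beta$ is the total variation distance between the joint law and the product of the marginals, and $\rho$ is the maximal correlation. We have $\alpha\le\min(\beta,\rho)$.

For a Borel function $g:\mathbb R\to\mathbb R$, let $\mathcal F_a^b$ be generated by the $g(Z_{i,j})$ with $a\le i\le b$ and $j\le m$. Set
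$$\alpha_g(u)=\sup_n\max_{1\le a\le n-u}\alpha(\mathcal F_1^a,\mathcal F_{a+u}^n),$$
and define $\beta_g$ and $\rho_g$ in the same way. We call $g$ *lossy* if there is no Borel function $h$ with $h(g(z))=z$ for almost every $z$.

We write $\langle x\rangle=1+|x|$, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the order of quadratic forms. Constants $C,c>0$ may change from line to line. They never depend on $n$, on the lag $u$ or on the number of time points.

The reference model consists of $m$ independent fractional Gaussian noises with Hurst index $1/4$. Let $\Gamma$ be its covariance matrix, indexed by $\mathbb Z\times\{1,\dots,m\}$. The autocovariance
$$r(h)=\tfrac12\big(|h+1|^{1/2}-2|h|^{1/2}+|h-1|^{1/2}\big)$$
is negative for $h\ne0$, has modulus of order $\langle h\rangle^{-3/2}$ and sums to zero. For a finitely supported sequence $v=(v_i)$ in $\mathbb R^m$ with Fourier series $\hat v$, this gives
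$$v^\top\Gamma v=\tfrac12\sum_{i\ne i'}|r(i-i')|\,|v_i-v_{i'}|^2\asymp\|v\|_+^2,\qquad \|v\|_\pm^2:=\frac1{2\pi}\int_{-\pi}^\pi|\hat v(\omega)|^2|\omega|^{\pm1/2}d\omega .\tag{2}$$
The two norms are dual to each other. The Toeplitz matrix $K^0$ of $\|\cdot\|_-^2$ has entries $O(\langle h\rangle^{-1/2})$ at lag $h$. By the Cauchy–Schwarz inequality, all finite principal submatrices satisfy
$$(\Gamma_I)^{-1}\preceq CK^0_I .\tag{3}$$

Since $|\omega|^{\pm1/2}$ are $A_2$ weights, restriction to a half-line is bounded in both norms (Hunt, Muckenhoupt and Wheeden, 1973). Summation by parts then gives, for any real sequence $\chi$,
$$\|\chi v\|_\pm\le C\Big(\sup_i|\chi_i|+\sum_i|\chi_{i+1}-\chi_i|\Big)\|v\|_\pm .\tag{4}$$

## 3. Mixing of the squared increments

Except in Theorem 3.5, $m$ is fixed. We first record the obstruction, which is classical for fractional Gaussian noise.

**Proposition 3.1.** *In the stationary case, if $g$ is not lossy, then $\alpha_g(u)\ge(2\pi)^{-1}\arcsin(1-2^{-1/2})$ for every $u$.*

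This applies in particular to the increments themselves. Our main result shows that their squares behave differently.

**Theorem 3.2.** *Grant Assumptions 2.1 and 2.2, and let $g(z)=z^2$. For every $\varepsilon>0$,*
$$\rho_g(u)+\beta_g(u)\le C_\varepsilon\,u^{-2+\varepsilon},\qquad u\ge1 .$$
*In the stationary case, $\rho_g(u)\ge cu^{-2}$ and $\alpha_g(u)\ge c\,(u\log u)^{-2}$ for $u\ge2$. All three coefficients then equal $u^{-2+o(1)}$.*

The correlation of two realized volatilities over blocks of length $u$ at distance $u$ has order $u^{-2}$. Up to a factor $u^{o(1)}$, no functions of the past and future squared increments are more strongly correlated than these.

Utev (1990, Theorem 4.1) proves the conclusion of the next corollary, under its two displayed conditions, for every centered array whose $\rho$-mixing coefficients, maximized over the rows, satisfy $\sum_k\rho(2^k)<\infty$. The corollary therefore follows from Theorem 3.2.

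**Corollary 3.3.** *Grant Assumptions 2.1 and 2.2. For each $n$, split $\{1,\dots,n\}$ into consecutive blocks of arbitrary lengths. Let $\zeta_{n,a}$ be a centered, square-integrable function of the squared increments in block $a$, and let $v_n^2=\operatorname{Var}(\sum_a\zeta_{n,a})>0$. Suppose that*
$$\sup_n v_n^{-2}\sum_a\mathbb E[\zeta_{n,a}^2]<\infty,\qquad v_n^{-2}\sum_a\mathbb E\big[\zeta_{n,a}^2\mathbf 1_{\{|\zeta_{n,a}|>\varepsilon v_n\}}\big]\to0\quad\text{for all }\varepsilon>0 .$$
*Then $v_n^{-1}\sum_a\zeta_{n,a}\to\mathcal N(0,1)$ in distribution.*

The exponent $2$ comes from the symmetry of the square. For mixing itself, any loss of information is enough.

**Theorem 3.4.** *Grant Assumptions 2.1 and 2.2. If $g$ is lossy, then $\rho_g(u)+\beta_g(u)\le C_g\,u^{-1/2}$. In the stationary case, the array $(g(Z_{i,j}))$ is thus strongly mixing if and only if $g$ is lossy.*

Bibinger and Trabs (2020) prove that realized volatilities at different points are asymptotically uncorrelated. We strengthen this to independence of the whole sequences, for a smaller range of $m$.

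**Theorem 3.5.** *Consider the stationary case with $m=O(n^\gamma)$ for some $\gamma<1/6$. Let $(Y_{i,j})$ be centered Gaussian with covariance $\sigma^2\Gamma$. For every lossy $g$ and $n\ge2$,*
$$d_{TV}\Big(\big(g(Z_{i,j})\big)_{i\le n,\,j\le m},\ \big(g(Y_{i,j})\big)_{i\le n,\,j\le m}\Big)\le C\Big(\frac{m^5+m\log n}{n}\Big)^{1/2}.$$

The theorem fails for the increments themselves, already at two fixed points. Their sums $X_1(y_j)-X_0(y_j)$ have a positive correlation that does not depend on $n$.

By Theorem 3.5, tests based on the squared increments have asymptotically trivial power between two parameter vectors with the same $\sigma^2/\sqrt{\vartheta_2}$ and $\varkappa$. With the signs, $\sigma^2$ and $\vartheta_2$ can be estimated separately as $m,n\to\infty$ (Hildebrandt and Trabs, 2021).

**Remark 3.6.** We do not know whether $\varepsilon=0$ is admissible in Theorem 3.2. Our proof also does not give $\rho$-mixing uniformly in $m$.

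## 4. Inequalities for lossy functions of a Gaussian vector

Let $I$ be a finite set, and let $\xi\sim\mathcal N(0,\Sigma)$ have density $p$ on $\mathbb R^I$. For $U:\mathbb R^I\to\mathbb R$ with $\mathbb E[U(\xi)^2]<\infty$ and $\mathbf i=(i_1,\dots,i_k)\in I^k$, put
$$D^\Sigma_{\mathbf i}U=\partial_{b_{i_1}}\cdots\partial_{b_{i_k}}\mathbb E[U(\xi+b)]\Big|_{b=0}=(-1)^k\int U\,\partial_{\mathbf i}p .$$
For bounded $U$ and symmetric $F$, the heat equation for $p$ gives
$$\frac{d}{ds}D^{\Sigma+sF}_{\mathbf i}U=\frac12\sum_{j,l}F_{jl}\,D^{\Sigma+sF}_{(\mathbf i,j,l)}U .\tag{5}$$

For an integer $q\ge2$, we write $\Sigma\in\mathcal C(q,M)$ if there is a symmetric matrix $K\succeq\Sigma^{-1}$ with
$$\max_i\sum_j\big(|\Sigma_{ij}|+|K_{ij}|^q\big)\le M .$$
This class is convex, because matrix inversion is operator convex. It allows the smallest eigenvalue of $\Sigma$ to tend to zero as $|I|$ grows.

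**Theorem 4.1.** *Let $g$ be lossy and $\Sigma\in\mathcal C(q,M)$. Let $U(x)$ be a Borel function of $(g(x_i))_{i\in I}$. Then, for all $k\ge1$,*
$$\sum_{\mathbf i\in I^k}(D^\Sigma_{\mathbf i}U)^2\le\exp\big(Ck^{2-1/q}\big)\,\mathbb E[U(\xi)^2],$$
*where $C$ depends only on $g$, $q$ and $M$.*

For unrestricted $U$, the best constant is $k!\,\|\Sigma^{-1}\|^k$.

**Corollary 4.2.** *Let $g$ be lossy, and let $\xi,\xi'$ be centered Gaussian with covariances $\Sigma,\Sigma'\in\mathcal C(q,M)$. Then*
$$d_{TV}\big((g(\xi_i))_{i\in I},(g(\xi_i'))_{i\in I}\big)\le C\|\Sigma-\Sigma'\|_F .$$

In comparison, the distance between $\xi$ and $\xi'$ has order $1\wedge\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma^{-1/2}\|_F$ (Devroye, Mehrabian and Reddad, 2018).

The second inequality uses the order of time. Let $I\subset\mathbb Z\times\{1,\dots,m\}$ be finite, with $m$ fixed. Distances and inequalities between elements of $I$ refer to their time coordinates. Functions of time act as diagonal matrices. We write $\Sigma\in\mathcal S(M)$ if
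$$M^{-1}\Gamma_I\preceq\Sigma\preceq M\Gamma_I,\qquad|\Sigma_{ij}|\le M\langle i-j\rangle^{-3/2}.\tag{6}$$
By (3), the first and last inequalities in (6) already imply $\Sigma\in\mathcal C(3,C)$.

Fix $0<\varepsilon<1/4$ and an open interval $J=(z,z+L)$ with $L\ge1$. Put $N=\lfloor L^\varepsilon\rfloor$, $d=L/(N+1)$ and $z_s=z+sd$. For $0\le s\le N+1$ let
$$\chi_s(t)=\cos\Big(\frac{\pi(t-z_s)}{2d}\Big)\mathbf 1_{\{|t-z_s|<d\}},$$
except that $\chi_0=1$ to the left of $J$ and $\chi_{N+1}=1$ to the right of $J$. Then $\sum_s\chi_s^2=1$. The matrix
$$\Sigma^J=\sum_{s=0}^{N+1}\chi_s\Sigma\chi_s$$
is a version of $\Sigma$ in which the long-range covariances across $J$ have been removed.

**Proposition 4.3.** *Let $\Sigma\in\mathcal S(M)$.*

*(i) We have $\Sigma^J\succeq c\,\Gamma_I$, $|\Sigma^J_{ij}|\le|\Sigma_{ij}|$ and $\|\Sigma^J-\Sigma\|_F\le CL^{\varepsilon-1/2}$.*

*(ii) Let $U(x)$ be a bounded Borel function of $(x_i^2)_{i\in I}$. Suppose that $\mathbf i\in I^k$ has no entry in $J$ and an odd number of entries to the right of $J$. Then, for every $a>0$,*
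$$|D^{\Sigma^J}_{\mathbf i}U|\le C(a,\varepsilon,k,m,M)\,L^{-a}\,\|U\|_\infty .$$

## 5. Proofs

### 5.1. Proof of Theorem 4.1 and Corollary 4.2

**Proof of Theorem 4.1.** We may assume that $M\ge1$ and, by approximation, that $U$ is bounded. The symbol $B_k$ denotes a quantity bounded by $\exp(Ck^{2-1/q})$. It absorbs factors of the form $(Ck)^{Ck}$.

*Step 1: A signed density that is invisible through $g$.* Let $\eta$ be uniform on $[-L,L]$, and write $\mathbb E[\eta\mid g(\eta)]=h_L(g(\eta))$ with $|h_L|\le L$. For some integer $L$, the function $y-h_L(g(y))$ does not vanish almost everywhere on $[-L,L]$. Otherwise $\limsup_Lh_L$ would invert $g$ almost everywhere.

Fix such an $L$. A suitable multiple $\nu$ of this function, extended by zero, is bounded and satisfies
$$\int G(g(y))\,\nu(y)\,dy=0\ \text{ for all bounded Borel }G,\qquad\int y\,\nu(y)\,dy=1 .\tag{7}$$
For the square one can take $\nu(y)=\frac32y\,\mathbf 1_{[-1,1]}(y)$.

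Write $\tilde f(t)=\int e^{ty}f(y)\,dy$, so that $\tilde\nu(t)=t+O(t^2)$. For $1\le l<q$, choose a polynomial $w_l$ on $[-1,1]$, extended by zero, such that $\tilde w_l(-t)=t^l/\tilde\nu(t)+O(t^q)$. This only prescribes finitely many moments. For $l\ge q$ let $w_l=0$. Then
$$\tau_l(t):=t^l-\tilde\nu(t)\tilde w_l(-t)\quad\text{satisfies}\quad|\tau_l(t)|\le C\,l!\,|t|^qe^{C|t|},\qquad t\in\mathbb C .\tag{8}$$

*Step 2: Modified scores.* Let $\phi$ be the sum of $\Sigma^{-1}\xi$ and an independent $\mathcal N(0,K-\Sigma^{-1})$ vector. For $b\in\mathbb C^I$ put $\mathcal E(b)=\exp(b^\top\phi-\frac12b^\top Kb)$. Then
$$\mathbb E[F(\xi)\mathcal E(b)]=\mathbb E[F(\xi+b)]\ \text{ for real }b,\qquad\mathcal E(b)\mathcal E(b')=e^{b^\top Kb'}\mathcal E(b+b').\tag{9}$$
By Cauchy's formula, there is a complex measure $\kappa_l$ on the unit circle, of total variation $l!$, with $\int f\,d\kappa_l=f^{(l)}(0)$ for entire $f$. For $A\subset I$, let $p_A(x)$ be the density of $\xi_A$ evaluated at $x_A$, with $p_\emptyset=1$.

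Let $S$ be the set of entries of $\mathbf i$, and let $l_i$ be the multiplicity of $i\in S$. For $A\subset S$ define
$$W_A=\int\mathcal E(b)\,\frac{\prod_{i\in A}\nu(\xi_i)w_{l_i}(\xi_i-b_i)}{p_A(\xi-b)}\prod_{i\in A}db_i\prod_{i\in S\setminus A}\kappa_{l_i}(db_i),\qquad W_{\mathbf i}=\sum_{A\subset S}(-1)^{|A|}W_A .$$
Here $b$ vanishes outside $S$ and is real on $A$. The fraction is bounded, and $|b_i|\le L+1$ wherever it is nonzero. Thus $W_{\mathbf i}$ is square-integrable. It is real, because the $\kappa$-integrals are derivatives at zero of real functions.

We have $\mathbb E[U(\xi)W_\emptyset]=D^\Sigma_{\mathbf i}U$. Now let $A\ne\emptyset$ and let $b$ be real. By (9), the expectation of $U(\xi)$ times the integrand equals
$$\mathbb E\Big[U(\xi+b)\prod_{i\in A}\nu(\xi_i+b_i)w_{l_i}(\xi_i)\Big/p_A(\xi)\Big].$$
Its integral over $b_A$ is zero by (7), for every real $b_{S\setminus A}$. Differentiating in $b_{S\setminus A}$ gives $\mathbb E[U(\xi)W_A]=0$.

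Hence $D^\Sigma_{\mathbf i}U=\mathbb E[U(\xi)W_{\mathbf i}]$. The sum in the theorem is therefore at most $\mathbb E[U(\xi)^2]$ times the operator norm of the Gram matrix $G_{\mathbf{ij}}=\mathbb E[W_{\mathbf i}W_{\mathbf j}]$. It suffices to prove
$$\max_{\mathbf i}\sum_{\mathbf j\in I^k}|G_{\mathbf{ij}}|\le B_k .\tag{10}$$

*Step 3: The Gram matrix.* Mark the objects belonging to $\mathbf j$ by a prime. By (9) and analytic continuation,
$$G_{\mathbf{ij}}=\sum_{A\subset S,\,A'\subset S'}(-1)^{|A|+|A'|}\int e^{b^\top Kb'}\,Q\;d\mu_{A,A'},\qquad Q=\frac{p_{A\cup A'}(y-b-b')}{p_A(y-b)\,p_{A'}(y-b')},\tag{11}$$
where
$$d\mu_{A,A'}=dy_{A\cup A'}\prod_{i\in A}\nu(y_i)w_{l_i}(y_i-b_i)\,db_i\prod_{i\in S\setminus A}\kappa_{l_i}(db_i)\prod_{j\in A'}\nu(y_j)w_{l'_j}(y_j-b'_j)\,db'_j\prod_{j\in S'\setminus A'}\kappa_{l'_j}(db'_j).$$
The total variations of these measures sum to at most $B_k$. All variables are bounded by $L+1$ on their supports.

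Let $T=S\cup S'$ and $\Lambda=M(2k)^{1-1/q}$. Hölder's inequality gives $\sum_{j\in T}|K_{ij}|\le\Lambda$. It follows that $(\Sigma_T)^{-1}\preceq(\Sigma^{-1})_T\preceq K_T\preceq\Lambda\,\mathrm{Id}$. Moreover, $t=Kb$ satisfies
$$|t_j|\le C\Lambda,\qquad|t_j|^q\le Ck^{q-1}\sum_{i\in S}|K_{ij}|^q .\tag{12}$$

*Step 4: Expansion in the small covariances.* Put $\epsilon=1/(8k\Lambda)$. Call a pair $e$ of distinct elements of $T$ a *weak edge* if $|\Sigma_e|\le\epsilon/(2k^2)$, and a *strong edge* otherwise. Regard $Q$ as a function of the entries $\Sigma_e$ on the weak edges.

If these entries are replaced by complex numbers of modulus at most $\epsilon$, then $\Sigma_T$ changes by at most $1/(2\Lambda)$ in norm. Every principal submatrix then has positive definite real part, norm at most $2M$ and an inverse of norm at most $2\Lambda$. On this polydisc, $Q$ is therefore holomorphic and bounded by $B_k$.

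For a set $E$ of weak edges, define $Q_E$ as follows. Set the weak entries outside $E$ to zero. For each $e\in E$, take the difference between the values at $\Sigma_e$ and at $0$. Then $Q=\sum_EQ_E$, and Cauchy's formula in each variable gives
$$|Q_E|\le B_k\prod_{e\in E}\frac{2|\Sigma_e|}{\epsilon}.$$

Let $V=V(E)\subset S'\setminus S$ consist of the elements that cannot be joined to $S$ by strong edges and edges of $E$. Every matrix occurring in $Q_E$ has zero entries between $V$ and $T\setminus V$. Since $b=0$ on $V$, the factor $p_{A'\cap V}(y-b')$ cancels in the fraction in (11). So $Q_E$ depends neither on $A'\cap V$ nor on the variables $y_j,b_j'$ with $j\in V$.

Consequently, summation and integration at an element $j\in V$ produce the factor
$$\int e^{t_jb'}\kappa_{l_j'}(db')-\iint e^{t_jb'}\nu(y)\,w_{l_j'}(y-b')\,db'\,dy=\tau_{l_j'}(t_j).$$
With (8) and (12) we obtain
$$|G_{\mathbf{ij}}|\le B_k\sum_E\ \prod_{e\in E}\frac{2|\Sigma_e|}{\epsilon}\prod_{j\in V(E)}\sum_{i\in S}|K_{ij}|^q .\tag{13}$$

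*Step 5: Summation.* A *forest* is a map $f:S'\setminus S\to T$ whose iterates lead every element into $S$. Expand the last product in (13), and assign a forest to each resulting term as follows. For $j\in V$, let $f(j)$ be the index $i\in S$ chosen in the expansion. For $j\notin V$, let $f(j)$ be the next element on a shortest path to $S$ along strong edges and edges of $E$.

Every strong edge satisfies $1\le2k^2|\Sigma_e|/\epsilon$. For given $V$ and $f$, the sum over the remaining edges of $E$ is at most $(1+k^{-2})^{2k^2}\le e^2$. There are at most $2^k$ sets $V$. Hence
$$|G_{\mathbf{ij}}|\le B_k\sum_f\prod_{j\in S'\setminus S}P_{j,f(j)},\qquad P_{ij}:=|\Sigma_{ij}|+|K_{ij}|^q+\mathbf 1_{\{i=j\}} .$$

Now encode $f$ by pointers in the list $(\mathbf i,\mathbf j)$ of length $2k$. A position in $\mathbf j$ whose entry occurred earlier in the list points to the first occurrence of that entry. It receives the additional factor $P_{jj}\ge1$. Any other position in $\mathbf j$, with entry $j$, points to the first occurrence of $f(j)$.

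The pointers contain no cycle, and together with $\mathbf j$ they determine $f$. There are at most $(2k)^k$ pointer patterns. For each pattern, summing over the entries of $\mathbf j$ from the leaves inwards gives at most $(M+1)^k$. This proves (10). ∎

**Proof of Corollary 4.2.** Let $U$ be an indicator. Integrate (5), with empty $\mathbf i$, along the segment from $\Sigma$ to $\Sigma'$, which lies in $\mathcal C(q,M)$. Then apply the Cauchy–Schwarz inequality and Theorem 4.1 with $k=2$. ∎

### 5.2. Proof of Proposition 4.3

**Proof of (i).** We have $\Sigma^J_{ij}=\Sigma_{ij}\chi_{ij}$ with $\chi_{ij}=\sum_s\chi_s(i)\chi_s(j)\in[0,1]$. For $\chi\in[0,1]$ and vectors $v,v'$,
$$|v|^2+|v'|^2-2\chi\,v^\top v'\ge\tfrac12|v-v'|^2 .$$
Together with (2), this gives
$$\sum_s\chi_s\Gamma_I\chi_s\succeq\tfrac12\Gamma_I,\tag{14}$$
and the lower bound follows.

Next, $1-\chi_{ij}=\frac12\sum_s(\chi_s(i)-\chi_s(j))^2\le C\min(1,|i-j|/d)^2$. At lag $h$, this is nonzero for at most $C(L+h)$ pairs. Therefore
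$$\|\Sigma^J-\Sigma\|_F^2\le C\sum_{h\ge1}(L+h)h^{-3}\min(1,h/d)^4\le CL/d^2,\tag{15}$$
which is at most $CL^{2\varepsilon-1}$.

**Proof of (ii).** Assume $|U|\le1$. By (i) and Theorem 4.1, it suffices to consider large $L$. Write $D=D^{\Sigma^J}_{\mathbf i}U$.

*Step 1: Sign changes.* The law $\mathcal N(0,\Sigma^J)$ is the convolution of the laws $\mu_s=\mathcal N(0,\chi_s\Sigma\chi_s)$, $0\le s\le N+1$. Define
$$H(x)=\partial_{\mathbf i}\int U(x+x')\,(\mu_0*\mu_{N+1})(dx').$$
At every entry of $\mathbf i$, either $\chi_0$ or $\chi_{N+1}$ equals one. The derivatives can thus be moved to the densities of the two underlying $\mathcal N(0,\Sigma)$ vectors. Since $(\Sigma^{-1})_{ii}\le C$, we get $|H|\le C$. Moreover, $D=\int H\,d(\mu_1*\dots*\mu_N)$.

For $1\le s\le N$, let
$$\epsilon_s=1-2\cdot\mathbf 1_{(z_s,\infty)},\qquad\Sigma_s'=\epsilon_s\Sigma\epsilon_s,\qquad\mu_s'=\mathcal N(0,\chi_s\Sigma_s'\chi_s).$$
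The function $\epsilon_s$ is constant on $\{\chi_{s'}\ne0\}$ for every $s'\ne s$. Multiplication by $\epsilon_s$ therefore maps $\mu_s$ to $\mu_s'$ and preserves the laws with other indices. The assumptions on $U$ and $\mathbf i$ give $H(\epsilon_sx)=-H(x)$. Hence, for every $W\subset\{1,\dots,N\}$,
$$\int H\,d\Big(\mathop{\ast}_{s\in W}\mu_s'\ *\mathop{\ast}_{s\in\{1,\dots,N\}\setminus W}\mu_s\Big)=(-1)^{|W|}D .\tag{16}$$

*Step 2: Splitting a sign change.* For $\ell\ge2$ put $\psi_s(t)=\pi\min(1,(t-z_s)_+/\ell)$ and $\theta_s=\pi\mathbf 1_{(z_s,\infty)}-\psi_s$. Define
$$\Sigma_s''=(\cos\theta_s)\,\Sigma\,(\cos\theta_s)+(\sin\theta_s)\,\Sigma\,(\sin\theta_s),\qquad\mu_s''=\mathcal N(0,\chi_s\Sigma_s''\chi_s).$$
The functions $\epsilon_s$, $\cos\theta_s$ and $\sin\theta_s$ have uniformly bounded variation. By (4) and the identities $\epsilon_s^2=\cos^2\theta_s+\sin^2\theta_s=1$, both $\Sigma_s'$ and $\Sigma_s''$ belong to $\mathcal S(C)$. The entries satisfy
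$$(\Sigma_s'')_{ij}=\Sigma_{ij}\cos\big(\theta_s(i)-\theta_s(j)\big)=(\Sigma_s')_{ij}\cos\big(\psi_s(i)-\psi_s(j)\big).$$
The computation in (15), with $L=d=\ell$, gives
$$\|\Sigma_s''-\Sigma_s'\|_F\le C\ell^{-1/2}.\tag{17}$$

We compare $\Sigma_s''$ with $\Sigma$ through the likelihood ratio. Measure time from $z_s$, and put $F=\Sigma_s''-\Sigma$. Then $F_{ij}=0$ unless $i$ or $j$ lies in $(0,\ell)$, and
$$|F_{ij}|\le C(\langle i\rangle+\langle j\rangle)^{-3/2}.$$
For $i,j$ on opposite sides of $0$, this is (6). For $i,j>0$ it follows from $|F_{ij}|\le C(\ell+|i-j|)^{-3/2}$.

We have $\sum_j\langle i-j\rangle^{-1/2}\langle j\rangle^{-3/4}\le C\langle i\rangle^{-1/4}$. The Schur test and (3) thus give $\Sigma^{-1}\preceq C\operatorname{diag}(\langle i\rangle^{1/2})$. The eigenvalues $v$ of $\Sigma^{-1/2}\Sigma_s''\Sigma^{-1/2}$ lie in $[1/C,C]$, and they satisfy
$$\sum_v(v-1)^2\le C\sum_{i,j}\langle i\rangle^{1/2}\langle j\rangle^{1/2}F_{ij}^2\le C\sum_{0<i<\ell}\langle i\rangle^{-1}\le C\log\ell .$$
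Let $\Theta_s$ be the density of $\mathcal N(0,\Sigma_s'')$ with respect to $\mathcal N(0,\Sigma)$. For a small fixed $\eta\in(0,1)$,
$$\mathbb E[\Theta_s^{1+\eta}]=\prod_vv^{-\eta/2}\big(1-\eta(v-1)\big)^{-1/2}\le\exp\Big(C\sum_v(v-1)^2\Big)\le\ell^{C_1}.\tag{18}$$
The constants $\eta$ and $C_1$ depend only on $m$ and $M$. We choose $\ell=N^{\eta/(C_1+1+\eta)}$.

*Step 3: Averaging.* Fix an integer $b$, and split $\{1,\dots,N\}$ into $b$ groups of size at least $N/(2b)$. For a group $G$ let $\pi_G=\ast_{s\in G}\,\mu_s$. Let $\pi_G'$ be the average over $s\in G$ of this convolution with the single factor $\mu_s$ replaced by $\mu_s'$. Define $\pi_G''$ in the same way with $\mu_s''$.

The total variation norm $\|\pi_G-\pi_G''\|$ is at most $\mathbb E\big||G|^{-1}\sum_{s\in G}(\Theta_s-1)\big|$, where the $\Theta_s$ are evaluated at independent $\mathcal N(0,\Sigma)$ vectors. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum Y_s|^{1+\eta}\le2\sum\mathbb E|Y_s|^{1+\eta}$ for independent centered $Y_s$. With (18), it yields
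$$\|\pi_G-\pi_G''\|\le C_b\big(\ell^{C_1}N^{-\eta}\big)^{1/(1+\eta)}=C_b/\ell .\tag{19}$$

By (16),
$$2^bD=\int H\,d\Big(\mathop{\ast}_G(\pi_G-\pi_G')\Big).$$
Write each factor as $(\pi_G-\pi_G'')+(\pi_G''-\pi_G')$ and expand. A term with at least $b/2$ factors of the first kind is bounded by $C_b\ell^{-b/2}$, by (19) and $|H|\le C$.

Consider a term with $b'\ge b/2$ factors of the second kind. It is a linear combination, of total weight at most $2^b$, of $b'$-fold mixed differences of the map $\tilde\Sigma\mapsto D^{\tilde\Sigma}_{\mathbf i}U$ in directions $\chi_s(\Sigma_s''-\Sigma_s')\chi_s$. Each mixed difference is the integral of a mixed derivative over matrices $\tilde\Sigma=\sum_s\chi_s\Sigma_s\chi_s$. Here every $\Sigma_s$ is either $\Sigma$ or a convex combination of $\Sigma_s'$ and $\Sigma_s''$.

These matrices satisfy $|\tilde\Sigma_{ij}|\le|\Sigma_{ij}|$ and, by (14), $\tilde\Sigma\succeq c\,\Gamma_I$. They therefore belong to $\mathcal C(3,C)$. By (5), (17) and Theorem 4.1 at order $k+2b'$, the term is bounded by $C_b\ell^{-b'/2}$.

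Altogether $|D|\le C_b\ell^{-b/4}$. Since $\ell$ is at least a fixed positive power of $L$ and $b$ is arbitrary, the claim follows. ∎

### 5.3. The covariance of the increments

**Lemma 5.1.** *(i) In the stationary case, let $\Sigma$ be the covariance of the $Z_{i,j}$ over at most $2n$ consecutive times. Then $\Sigma^{-1}\preceq K$ for a matrix $K$ that vanishes between different spatial points. Its entries at lag $h$ are bounded by $C(\langle h\rangle^{-1/2}+m^3n^{-1/2})$, with $C$ independent of $m$.*

*(ii) Under Assumptions 2.1 and 2.2 with fixed $m$, the covariance of $(Z_{i,j})_{i\le n,\,j\le m}$ belongs to $\mathcal S(M)$, with $M$ independent of $n$.*

**Proof.** (i) Extend the stationary solution to all real times. The spectral representation of the Ornstein–Uhlenbeck processes gives, with a constant $c_0>0$,
$$v^\top\Sigma v=c_0\,n^{3/2}\int_{\mathbb R}|1-e^{\mathrm i\omega}|^2\,G(\hat v(\omega),n\omega)\,d\omega,\qquad G(a,\tau)=\sum_{k\ge1}\frac{|\sum_ja_js_k(y_j)|^2}{\lambda_k^2+\tau^2}.\tag{20}$$
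Take a smooth function $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$. Put $\ell=\delta/(m+|\tau|^{1/2})$ and $\psi(y)=\sum_j\bar a_j\chi((y-y_j)/\ell)$. Expanding $\psi$ in the basis $(s_k)$ and using the Cauchy–Schwarz inequality, we get
$$|a|^4=\Big|\sum_ja_j\psi(y_j)\Big|^2\le C\,G(a,\tau)\big(\|\psi''\|_{L^2}^2+\tau^2\|\psi\|_{L^2}^2\big)\le C\,G(a,\tau)\,\ell^{-3}|a|^2 .$$
It follows that
$$v^\top\Sigma v\ge c\int_{-\pi}^\pi\frac{|1-e^{\mathrm i\omega}|^2}{m^3n^{-3/2}+|\omega|^{3/2}}\,|\hat v(\omega)|^2d\omega .$$

If $v$ and $w$ are supported in the time window, then $w^\top v$ is unchanged when $w$ is replaced by $w-w_{\cdot-2n}$. The Cauchy–Schwarz inequality now gives $(w^\top v)^2\le(v^\top\Sigma v)(w^\top Kw)$, where $K$ is the Toeplitz matrix with symbol
$$C\Big(|\omega|^{-1/2}+m^3n^{-3/2}\,\frac{|1-e^{2\mathrm in\omega}|^2}{|1-e^{\mathrm i\omega}|^2}\Big).\tag{21}$$
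Thus $\Sigma^{-1}\preceq K$. The fraction in (21) has Fourier coefficients $(2n-|h|)_+$, which proves (i).

(ii) First consider the stationary case, on a window of at most $2n$ times. For fixed $m$ we have $G(a,\tau)\le C|a|^2|\tau|^{-3/2}$. Periodizing (20) gives $v^\top\Sigma v\le C\|v\|_+^2$.

The symbol (21) is now at most $C|\omega|^{-1/2}$. Let $w$ be any finitely supported sequence. Restricting $w$ to the window and using (4), we obtain $(w^\top v)^2\le C(v^\top\Sigma v)\|w\|_-^2$. By duality, $\|v\|_+^2\le Cv^\top\Sigma v$.

In general, the covariance is increasing in $\sigma^2$ and in the initial variances. It is thus bounded above by a multiple of the stationary covariance. It is bounded below by a multiple of the covariance for constant $\sigma$ and $X_0=0$.

The latter solution has the law of $(X_t-X_{-t})/\sqrt2$ with $X$ stationary. Its normalized increments are $(Z_{i,j}+Z_{1-i,j})/\sqrt2$. The stationary bound and (4) give
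$$v^\top\Sigma v\ge c\,\|v+v_{1-\cdot}\|_+^2\ge c\,\|v\|_+^2 .$$

It remains to bound the entries. Since $\operatorname{Var}x_k(t)\le C/\lambda_k$, we have $|\operatorname{Cov}(\Delta_ix_k,x_k(i/n))|\le C/n$. For $h\ge2$, the Markov property gives
$$\sqrt n\sum_k|\operatorname{Cov}(\Delta_ix_k,\Delta_{i+h}x_k)|\le Cn^{-3/2}\sum_k\lambda_ke^{-\lambda_k(h-1)/n}\le Ch^{-3/2}.$$
For $h\le1$ it suffices that the variances of the $Z_{i,j}$ are bounded. ∎

### 5.4. Proofs of the mixing theorems

For the upper bounds, Lemma 5.1(ii) reduces the problem to the following setting. We have $\Sigma\in\mathcal S(M)$ on $I=I_-\cup I_+$, where the times in $I_-$ are at most $0$ and those in $I_+$ are at least $u$. We may assume that $u$ is large.

Let $R$ be the block of $\Sigma$ between $I_-$ and $I_+$, and let $\Sigma_0=\Sigma_-\oplus\Sigma_+$ be the block-diagonal part. By (4), $\Sigma_0\in\mathcal S(C)$. By (6),
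$$\|R\|_F^2\le Cu^{-1},\qquad\sum_{i,j}R_{ij}^4\le Cu^{-4}.\tag{22}$$

**Lemma 5.2.** *Let $U(x)$ be a Borel function of $(x_i^2)_{i\in I}$ with second moment at most one under $\mathcal N(0,\Sigma_0)$. Then, for every $\varepsilon>0$,*
$$\Big|\sum_{i,i'\in I_-}\sum_{j,j'\in I_+}R_{ij}R_{i'j'}\,D^{\Sigma_0}_{(i,i',j,j')}U\Big|\le C_\varepsilon\,u^{-2+\varepsilon}.$$

**Proof.** Let $\varepsilon<1/4$ and $T=u^4$. The part of $R$ at lags above $T$ has Frobenius norm $O(u^{-2})$, so it can be discarded by Theorem 4.1. At most $CT^4$ tuples $\mathbf i=(i,i',j,j')$ remain, all with times in $[-T,T]$.

The function $U\mathbf 1_{\{|U|>T^{20}\}}$ has $L^{4/3}$ norm at most $T^{-10}$, and $\partial_{\mathbf i}p/p$ is bounded in $L^4$. Its contribution is therefore negligible, and we may assume $|U|\le T^{20}$.

We claim that there is $k_0=k_0(\varepsilon)$ such that each remaining tuple satisfies
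$$\langle i-i'\rangle^{1/2}\langle j-j'\rangle^{1/2}\,|D^{\Sigma_0}_{\mathbf i}U|\le CT^{2\varepsilon}\sum_{k=0}^{k_0}\Big(\sum_{\mathbf l\in I^{2k}}\big(D^{\Sigma_0}_{(\mathbf i,\mathbf l)}U\big)^2\Big)^{1/2}+CT^{-2}.\tag{23}$$

Suppose first that both $|i-i'|$ and $|j-j'|$ exceed $T^\varepsilon$. Let $J$ be the open interval between $i$ and $i'$, and $J'$ the one between $j$ and $j'$. Put $F=\Sigma_-^J-\Sigma_-$ and $F'=\Sigma_+^{J'}-\Sigma_+$, and define
$$h(s,s')=D_{\mathbf i}^{(\Sigma_-+sF)\oplus(\Sigma_++s'F')}U,\qquad s,s'\in[0,1].$$
By Proposition 4.3(i), all these matrices lie in $\mathcal C(3,C)$.

For fixed $s'$, the function $x_-\mapsto D^{\Sigma_++s'F'}_{(j,j')}U(x_-,\cdot)$ depends only on the squared coordinates and is bounded by $CT^{20}$. Proposition 4.3(ii), applied on $I_-$, gives $h(1,s')=O(T^{-3})$. In the same way $h(s,1)=O(T^{-3})$. Hence
$$D^{\Sigma_0}_{\mathbf i}U=h(0,0)-h(1,0)-h(0,1)+h(1,1)+O(T^{-3}).$$

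Expand $h$ at the origin to order $k_0$. By (5) and Theorem 4.1, the remainder is at most $CT^{20}(\|F\|_F+\|F'\|_F)^{k_0+1}$. Both norms are $O(T^{-\varepsilon/4})$, so the remainder is $O(T^{-3})$ for large $k_0$.

Only monomials containing both $s$ and $s'$ survive in the alternating sum. By (5), such a monomial of degree $k$ has a coefficient bounded by $C\|F\|_F\|F'\|_F$ times the $k$-th square root in (23). By Proposition 4.3(i),
$$\|F\|_F\|F'\|_F\le CT^{2\varepsilon}\langle i-i'\rangle^{-1/2}\langle j-j'\rangle^{-1/2}.$$
This proves (23) in the first case. If only one distance exceeds $T^\varepsilon$, use the same argument in that variable alone. If neither does, the term $k=0$ suffices.

Now square (23), sum over $\mathbf i$ and apply Theorem 4.1. This gives
$$\sum_{\mathbf i}\langle i-i'\rangle\langle j-j'\rangle\,(D^{\Sigma_0}_{\mathbf i}U)^2\le CT^{4\varepsilon}.$$
On the other hand, $2R_{ij}^2R_{i'j'}^2\le R_{ij}^4+R_{i'j'}^4$ and (22) imply
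$$\sum_{\mathbf i}\frac{R_{ij}^2R_{i'j'}^2}{\langle i-i'\rangle\langle j-j'\rangle}\le C(\log T)^2u^{-4}.$$
The Cauchy–Schwarz inequality yields the bound $Cu^{-2+8\varepsilon}\log u$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

**Proof of the upper bounds in Theorems 3.2 and 3.4.** For lossy $g$, Corollary 4.2 and (22) give $\beta_g(u)\le C\|R\|_F\le Cu^{-1/2}$.

For the square, let $U$ be an indicator that depends only on the squared coordinates. Let $h(s)$ be its expectation under the covariance $\Sigma_0+s(\Sigma-\Sigma_0)$, $|s|\le1$. Reversing the signs on $I_+$ shows that $h$ is even. By (5), $h''(0)$ is the sum in Lemma 5.2. By Theorem 4.1, $|h^{(4)}|\le C\|R\|_F^4\le Cu^{-2}$ on $[0,1]$. Thus $|h(1)-h(0)|\le C_\varepsilon u^{-2+\varepsilon}$, which is the bound on $\beta_g$.

We turn to $\rho_g$. Let $U$ and $V$ be centered functions of $(g(\xi_i))_{i\in I_-}$ and $(g(\xi_j))_{j\in I_+}$ with variance one. Their Wiener chaos expansions (Janson, 1997) give
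$$\mathbb E[UV]=\sum_{k\ge1}T_k,\qquad T_k=\frac1{k!}\sum_{\mathbf i\in I_-^k}\sum_{\mathbf j\in I_+^k}D^\Sigma_{\mathbf i}U\;D^\Sigma_{\mathbf j}V\prod_{a=1}^kR_{i_aj_a}.$$
The $k$-th term satisfies $|T_k|\le\rho_0^k$, where $\rho_0=\|\Sigma_-^{-1/2}R\,\Sigma_+^{-1/2}\|$ is the largest canonical correlation. Since $\Sigma\succeq c\,\Sigma_0$, we have $\rho_0\le1-c$. For a suitable $C_0$, the terms with $k>C_0\log u$ therefore sum to $O(u^{-2})$.

Theorem 4.1 with $q=3$ also gives
$$|T_k|\le\big(Cu^{-1/2}e^{Ck^{2/3}}\big)^k .$$
For $k\le C_0\log u$ and large $u$, this is at most $u^{-2k/5}$. Hence $\sum_{k\ge5}|T_k|\le Cu^{-2}$, while $|T_k|\le Cu^{-k/2}$ for $k\le4$. This proves $\rho_g(u)\le Cu^{-1/2}$.

For the square, $T_1=T_3=0$ by symmetry. Lemma 5.2, applied to the product $UV$, gives $|T_2|\le C_\varepsilon u^{-2+\varepsilon}$. ∎

**Proof of Proposition 3.1 and of the lower bounds in Theorem 3.2.** By (24) below, any fixed number of consecutive $Z_{i,1}/\sigma$ converges in total variation to the fractional Gaussian noise $(\xi_i)$. It therefore suffices to consider finite sections of that sequence.

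Take the sums of $\xi_i$ over two blocks of length $N$ at distance $u$. Their correlation tends to $2^{-1/2}-1$ as $N\to\infty$. Two centered jointly normal variables with correlation $\varrho$ are both positive with probability $\frac14+\frac1{2\pi}\arcsin\varrho$. This proves Proposition 3.1.

For the squares, let
$$U=u^{-1/2}\sum_{i=1}^u(\xi_i^2-1),\qquad V=u^{-1/2}\sum_{j=2u}^{3u-1}(\xi_j^2-1).$$
Their variances are bounded, and $\mathbb E[UV]=2u^{-1}\sum_{i,j}r(j-i)^2\ge cu^{-2}$. This is the bound on $\rho_g$.

As elements of the second chaos, $U$ and $V$ have uniformly exponential tails. Truncation at $C\log u$ thus changes their covariance by $O(u^{-3})$. For bounded variables, $|\operatorname{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$. This gives the bound on $\alpha_g$ for large $u$, and monotonicity extends it to all $u\ge2$. ∎

### 5.5. Proof of Theorem 3.5

Replacing $g$ by $g(\sigma\,\cdot)$, we may assume $\sigma=1$. Let $p_t(y,y')=\sum_ke^{-\lambda_kt}s_k(y)s_k(y')$. For $h\ge1$,
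$$\operatorname{Cov}(Z_{i,j},Z_{i+h,l})=\frac{\sqrt{\pi\vartheta_2n}}2\Big(\int_{h/n}^{(h+1)/n}-\int_{(h-1)/n}^{h/n}\Big)p_t(y_j,y_l)\,dt .$$
For $h=0$ the covariance is $\sqrt{\pi\vartheta_2n}\int_0^{1/n}p_t(y_j,y_l)\,dt$. Write
$$p_t(y_j,y_l)=\mathbf 1_{\{j=l\}}(4\pi\vartheta_2t)^{-1/2}+e_{jl}(t).$$
The first term contributes exactly $\mathbf 1_{\{j=l\}}r(h)$.

By the method of images, $e_{jl}(0+)=0$. On $(0,1]$ we also have $|e_{jj}'(t)|\le Ct^{-1/2}$, and $|e_{jl}'(t)|\le C(t+|y_j-y_l|^2)^{-3/2}$ for $j\ne l$. Since $n|y_j-y_l|^2\ge c$ for $j\ne l$, we obtain for $0\le h<n$ that
$$\big|\operatorname{Cov}(Z_{i,j},Z_{i+h,l})-\mathbf 1_{\{j=l\}}r(h)\big|\le\begin{cases}Cn^{-1}\langle h\rangle^{-1/2},&j=l,\\ C\big(h+n|y_j-y_l|^2\big)^{-3/2},&j\ne l.\end{cases}\tag{24}$$

Let $\Sigma$ be the covariance of all $Z_{i,j}$. Using $|y_j-y_l|\ge\delta|j-l|/m$, we see that its absolute row sums are at most $C+Cn^{-1/2}m\log(2m)\le C$. Furthermore,
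$$\|\Sigma-\Gamma_I\|_F^2\le\frac{Cm\log n}n+\frac Cn\sum_{j\ne l}|y_j-y_l|^{-4}\le C\,\frac{m\log n+m^5}{n}.$$
Choose an integer $q\ge3$ with $q(\frac12-3\gamma)\ge1$. By Lemma 5.1(i) and (3), both $\Sigma$ and $\Gamma_I$ belong to $\mathcal C(q,M)$, with $M$ independent of $m$ and $n$. Corollary 4.2 completes the proof. ∎

## References

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

Bai, S. and Taqqu, M. S. (2016). Short-range dependent processes subordinated to the Gaussian may not be strong mixing. *Statist. Probab. Lett.* 110.

Bibinger, M. and Bossert, P. (2023). Efficient parameter estimation for parabolic SPDEs based on a log-linear model for realized volatilities. *Jpn. J. Stat. Data Sci.* 6.

Bibinger, M. and Trabs, M. (2020). Volatility estimation for stochastic PDEs using high-frequency observations. *Stochastic Process. Appl.* 130. arXiv:1710.03519.

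Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.* 13.

Brydges, D. C. (1986). A short course on cluster expansions. In *Critical Phenomena, Random Systems, Gauge Theories (Les Houches 1984)*. North-Holland.

Chong, C. (2020). High-frequency analysis of parabolic stochastic PDEs. *Ann. Statist.* 48.

Cialenco, I. and Huang, Y. (2020). A note on parameter estimation for discretely sampled SPDEs. *Stoch. Dyn.* 20.

Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

Dittmann, I. and Granger, C. W. J. (2002). Properties of nonlinear transformations of fractionally integrated processes. *J. Econometrics* 110.

Garban, C. (2023). Invisibility of the integers for the discrete Gaussian chain via a Caffarelli–Silvestre extension of the discrete fractional Laplacian. Preprint.

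Helson, H. and Sarason, D. (1967). Past and future. *Math. Scand.* 21.

Hildebrandt, F. and Trabs, M. (2021). Parameter estimation for SPDEs based on discrete observations in time and space. *Electron. J. Stat.* 15.

Hunt, R., Muckenhoupt, B. and Wheeden, R. (1973). Weighted norm inequalities for the conjugate function and Hilbert transform. *Trans. Amer. Math. Soc.* 176.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5.

Mansanarez, P., Poly, G. and Zheng, G. (2026). Breuer–Major–Donsker invariance principle. arXiv:2607.11469.

Peligrad, M. and Utev, S. (1997). Central limit theorem for linear processes. *Ann. Probab.* 25.

Pfister, C.-E. (1981). On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.* 79.

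Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. American Mathematical Society.

Rosenblatt, M. (1961). Independence and dependence. In *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, Vol. II.

Simon, B. and Sokal, A. D. (1981). Rigorous entropy-energy arguments. *J. Statist. Phys.* 25.

Utev, S. A. (1990). Central limit theorem for dependent random variables. In *Probability Theory and Mathematical Statistics (Vilnius 1989)*, Vol. II.
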